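# How Much May a Click Counter Remember? A Sharp Threshold for Rich-Get-Richer in Dynamic Learning-to-Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Sorting items by click counts is the simplest form of dynamic learning-to-rank, and under position bias it can lock in a wrong ranking forever. The usual remedies are propensity weighting and explicit exploration. We show that forgetting is also a remedy. Suppose the counters sample at most one click per user and retain only $W$ clicks. With a simple rule for ties, their stationary law is explicit, and each ranking $\sigma$ is shown at most a fraction $N(\sigma)^W$ of the time, where $N(\sigma)$ is its utility relative to the optimum. We then determine, under arbitrary tie-breaking, how fast the memory may grow. With $\gamma\ln t$ clicks retained at time $t$, the fraction of optimal rankings tends to one for all relevances if $\gamma<1/\beta$, and permanent lock-in can occur if $\gamma>1/\beta$. The constant $\beta$ has a closed form that depends only on the position bias. For the logarithmic examination curve, $1/\beta\approx38.05$ for every number of items.

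## 1 Introduction

We consider rankings that are updated from the clicks they receive. Morik, Singh, Hong and Joachims [1] motivate their FairCo algorithm with a baseline called Naive, which sorts by accumulated clicks. Naive mistakes exposure for relevance, so an early leader can stay ahead of a better item forever. FairCo avoids this by dividing each click by its examination probability, which must be supplied from outside.

Naive has two properties that could be responsible for its failure: it does not debias its clicks, and it never forgets them. This paper asks whether it can be repaired by changing the second property. *How much may an uncorrected click counter remember and still learn the right ranking?*

For counters that sample one position per user, the answer is logarithmically many clicks, with an exact constant. The counts remain biased estimates of relevance, but their order is optimal for all but a vanishing fraction of users. The reason is that the feedback loop performs simulated annealing on the true utility, with the memory size as inverse temperature. The algorithm never evaluates this utility, never estimates a propensity, and never departs from sorting by its counters.

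## 2 Motivation

Take two articles with relevances $0.6$ and $0.4$, and two positions examined with probabilities $1$ and $1/\log_23\approx0.63$. If the worse article is on top, it is clicked at rate $0.4$ and the better article at rate $0.38$. Under Naive its lead then grows linearly, and with positive probability it is never lost.

Now keep only $W$ clicks. Leads are bounded, so every ranking is eventually overturned. This alone is not a cure, since the correct ranking is overturned too. With $n$ items there may be $n!$ self-reinforcing rankings, and the easiest way out of one may lead to a worse one. Forgetting therefore has to meet two requirements.

**Selection:** Among the self-reinforcing rankings, the process should prefer those with the highest true utility.

**Recovery:** A head start should wear off within the time available.

Section 4 defines the process. Section 5 settles selection by an exact formula, and Section 6 determines the largest memory compatible with recovery.

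## 3 Related Work

The closest work is that of Analytis, Gelastopoulos and Stojic [2], who analyze rank-dependent counters with unbounded memory. In our setting, their Corollary 2.10 says that a ranking persists forever with positive probability, from suitable initial counts, exactly when the click rates strictly decrease along it. Other consequences of cumulative popularity ranking are studied in [3, 4]. We determine which of these rankings is selected when memory is bounded, and where lock-in begins.

Position bias can be removed by propensity weighting [1, 5] or by randomized exploration [6]. Vojnović et al. [7] show that suggesting the most popular items can distort their ranking, and they propose other suggestion rules, such as move-to-set rules, that recover the true order. We keep the sorting rule and change only what is counted.

Several of our tools are classical. That small noise selects among equilibria is the idea of stochastic stability [8, 9], and our excursion argument follows Freidlin and Wentzell [10]. That a logarithmic cooling schedule has a critical constant given by a barrier depth is due to Hajek [11]. The product form in Section 5 uses the balance property of queueing theory [12, 13]. What is new here, to our knowledge, is that a position-biased counter has the true utility as its potential, and the exact worst-case depth of this potential. Hajek's theorem does not apply directly: our state space grows, and with general tie-breaking the counters need not be reversible or even Markov.

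## 4 Dynamic Learning-to-Rank with Bounded Memory

### 4.1 Feedback and Utility

There are $n\ge2$ items with average relevances $R_i\in(0,1]$. A ranking $\sigma$ puts item $i$ in position $\sigma(i)$. The examination probabilities satisfy $1\ge p_1\ge\dots\ge p_n>0$ and $p_1>p_n$. We use the position-based model for a global ranking. Given the past and the displayed ranking $\sigma$, the current user clicks item $i$ with probability
$$\lambda_\sigma(i)=R_i\,p_{\sigma(i)}.$$
The clicks of one user may be correlated arbitrarily. We write $\lambda_{\min}=p_n\min_iR_i$, and define
$$U(\sigma)=\sum_i\lambda_\sigma(i),\qquad U^*=\max_\sigma U(\sigma),\qquad N(\sigma)=U(\sigma)/U^*.$$
A ranking is *optimal* if $N(\sigma)=1$. When $p$ is strictly decreasing, this means that it sorts by relevance. For the curve $p_k=1/\log_2(1+k)$ used in [1], $U$ is the expected DCG and $N$ is the NDCG with gains $R_i$.

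### 4.2 The Forgetful Counter

> **Algorithm 1: Forgetful Naive with memory $W$**
>
> Keep a buffer of $W$ item names, initialized arbitrarily. Let $C_i$ be the number of copies of $i$. For each user:
>
> 1. Present the items in decreasing order of $C_i$.
> 2. Draw a position uniformly at random.
> 3. If the item there was clicked, write its name into a uniformly random slot of the buffer.

Ties may be broken by any rule, including randomized and history-dependent ones. Given the past and the displayed ranking $\sigma$,
$$\Pr(i\text{ is written over a copy of }j)=\frac{\lambda_\sigma(i)}{n}\cdot\frac{C_j}{W}.\tag{1}$$
Step 2 makes the correlations between a user's clicks irrelevant. It does not debias them: it divides all click rates by $n$, so with unbounded counters the same rankings would lock in [2].

## 5 Bias and Exposure in the Long Run

An exact formula is available under one particular treatment of ties, which we call the *block rule*. Tied items are ordered uniformly at random, and the position drawn in Step 2 is replaced by the first position of its block of tied items. This requires no knowledge of $p$ or $R$.

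For a vector $C$ of nonnegative integers, define
$$\Lambda(C)=\max_\sigma\prod_i\lambda_\sigma(i)^{C_i}.$$
By the rearrangement inequality, every ranking that sorts $C$ attains the maximum.

**Theorem 1.** *Under the block rule, the buffer has a unique stationary law, in which a buffer with counts $C$ has probability proportional to $\Lambda(C)$. The same holds for a sliding window, where Step 3 overwrites the oldest entry. Under this law:*

*(a) Each ranking $\sigma$ is displayed with probability at most $N(\sigma)^W$, and $\mathbb E\,N(\sigma)\ge(n!)^{-1/W}$.*

*(b) If $R_i\ge R_j$, the exposures $\mathrm{Exp}_i=\mathbb E\,p_{\sigma(i)}$ satisfy $1\le \mathrm{Exp}_i/\mathrm{Exp}_j\le(R_i/R_j)^W$.*

*Proof.* Suppose item $i$ lies in a block of size $b$ that starts at position $k$. It is recorded with probability $\frac bn\cdot\frac1b\cdot R_ip_k$. A ranking that sorts $C$ and puts $i$ in position $k$ also sorts $C+e_i$, where $e_i$ is the $i$-th unit vector. Hence this probability equals $\Lambda(C+e_i)/(n\Lambda(C))$.

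Weight the buffers by $\Lambda$. The flow along the transition that replaces $j$ by $i\ne j$ in a given slot is $\Lambda(C+e_i)/(nW)$. The reverse transition has the same flow, so detailed balance holds. For the sliding window, the flows into and out of a buffer through recorded clicks both equal $\sum_j\Lambda(C+e_j)/n$. Both chains are irreducible, which gives uniqueness.

For (a), the sum of $\prod_i\lambda_\sigma(i)^{C_i}$ over all buffers is $U(\sigma)^W$. The normalizing constant is therefore at least $(U^*)^W$, while the buffers sorted by $\sigma$ have total weight at most $U(\sigma)^W$. This proves the first bound. It implies
$$W\,\mathbb E\ln N(\sigma)\ge\sum_\sigma\Pr(\sigma)\ln\Pr(\sigma)\ge-\ln n!,$$
and Jensen's inequality gives the second.

For (b), let $\pi$ be the stationary law of the counts, and let $C'$ be $C$ with coordinates $i$ and $j$ exchanged. Then $\pi(C)=(R_i/R_j)^{C_i-C_j}\pi(C')$. The conditional exposures $E_i(C)$ satisfy $E_i(C)=E_j(C')$, which gives the upper bound. The lower bound follows from
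$$\mathrm{Exp}_i-\mathrm{Exp}_j=\sum_{C:\,C_i>C_j}\bigl(\pi(C)-\pi(C')\bigr)\bigl(E_i(C)-E_j(C)\bigr)\ge0.\qquad\square$$

In the example of Section 2, the wrong order has $N\approx0.913$. With $W=100$ it is shown to fewer than $0.012\%$ of users in the long run. Part (b) says that long-run exposure respects the order of merit for every $W$. It does not give the proportionality that FairCo enforces.

## 6 Dynamically Controlling the Memory

We now drop the block rule and return to Algorithm 1 with arbitrary tie-breaking. A larger memory sharpens selection but slows recovery. The exponent of the slowdown is
$$\boxed{\;\beta=\max_{1\le k<n}\;-\ln\left(1-\frac{(\sqrt{p_k}-\sqrt{p_{k+1}})^2}{p_1+\dots+p_{k+1}}\right).\;}$$
The $k$-th term is the worst-case cost of undoing an inversion at positions $k$ and $k+1$ when the items in the first $k$ positions are in order.

**Theorem 2.** *Fix $p$, $R$ and $\varepsilon>0$. For all sufficiently large $W$, the following holds for every initial buffer, tie-breaking rule, horizon $T$ and ranking $\sigma$:*
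$$\mathbb E\,\#\{0\le t<T:\sigma_t=\sigma\}\le e^{\varepsilon W}\left(T\,N(\sigma)^W+e^{\beta W}\right).$$
*The exponent $\beta$ is sharp. For every $\beta'<\beta$ there are relevances and initial buffers for which, with probability tending to one as $W\to\infty$, none of the first $e^{\beta'W}$ rankings is optimal.*

The first term matches Theorem 1 at the exponential scale, so selection does not depend on the block rule. The second term bounds the effect of any head start.

To let the memory grow, fix $\gamma>0$ and run phases $W=1,2,\dots$. Phase $W$ serves $L_W=\lceil e^{W/\gamma}\rceil$ users and then appends one slot with arbitrary content. The memory at time $t$ is thus $\gamma\ln t+O(1)$.

**Theorem 3.** *The following holds for every tie-breaking rule.*

*(a) If $\gamma<1/\beta$, then for all relevances the fraction of users shown a suboptimal ranking tends to zero almost surely. Their expected number among the first $T$ users is at most $T^{\alpha+o(1)}$, where $\alpha=\max\{\gamma\beta,\,1+\gamma\ln\nu\}<1$ and $\nu$ is the largest value of $N$ below one, if there is one.*

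*(b) If $\gamma>1/\beta$, there are relevances for which, with positive probability, every ranking from some time onward is suboptimal.*

Appendix A proves the bound in Theorem 2. Appendix B proves its sharpness and Theorem 3.

When $\sqrt{p_k}$ is convex in $k$, the maximum defining $\beta$ is attained at $k=1$, and
$$\beta=\ln\frac{p_1+p_2}{2\sqrt{p_1p_2}}$$
for every $n$. For $p_k=1/\log_2(1+k)$ this gives $\beta\approx0.026283$. Under the examination curve of [1], therefore, **a counter that remembers $38\ln t$ clicks shows the relevance order to all but a vanishing fraction of users, while one that remembers $39\ln t$ clicks can be wrong forever.** For $p_k=1/k$ the threshold is about $16.98$.

## 7 Conclusions

In the position-based model, biased counts need not produce permanent lock-in. Sampled click counters with bounded memory favor rankings according to their true utility, and their memory may grow logarithmically up to an explicit constant.

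This does not make propensity weighting redundant. The rate in Theorem 3 can be slow, the required size of $W$ in Theorem 2 depends on the instance, and proportional fairness needs cardinal estimates of merit. We have not settled the critical case $\gamma=1/\beta$, the recovery time of sliding windows, or the behavior of counters that record several correlated clicks per user.

## References

[1] M. Morik, A. Singh, J. Hong, T. Joachims. Controlling fairness and bias in dynamic learning-to-rank. SIGIR 2020.

[2] P. Analytis, A. Gelastopoulos, H. Stojic. Ranking-based rich-get-richer processes. arXiv:1910.01066.

[3] F. Germano, V. Gómez, G. Le Mens. The few-get-richer: a surprising consequence of popularity-based rankings. WWW 2019.

[4] G. Tennenholtz et al. Ranking with popularity bias: user welfare under self-amplification dynamics. arXiv:2305.18333.

[5] T. Joachims, A. Swaminathan, T. Schnabel. Unbiased learning-to-rank with biased feedback. WSDM 2017.

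[6] T. Lattimore, B. Kveton, S. Li, C. Szepesvári. TopRank: a practical algorithm for online stochastic ranking. NeurIPS 2018.

[7] M. Vojnović, J. Cruise, D. Gunawardena, P. Marbach. Ranking and suggesting popular items. IEEE TKDE, 2009.

[8] M. Kandori, G. Mailath, R. Rob. Learning, mutation, and long run equilibria in games. Econometrica, 1993.

[9] H. P. Young. The evolution of conventions. Econometrica, 1993.

[10] M. Freidlin, A. Wentzell. *Random Perturbations of Dynamical Systems.* Springer, 1984.

[11] B. Hajek. Cooling schedules for optimal annealing. Mathematics of Operations Research, 1988.

[12] F. Kelly. *Reversibility and Stochastic Networks.* Wiley, 1979.

[13] T. Bonald, A. Proutière. Insensitivity in processor-sharing networks. Performance Evaluation, 2002.

## Appendix A. Recovery from a Head Start

We introduce a potential, establish five lemmas, and then deduce the bound in Theorem 2. All estimates are uniform over tie-breaking rules, so they also apply conditionally on the past at any stopping time.

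Let $x_t=C_t/W$, a point of the probability simplex with the $\ell_1$ distance. Let $K_\sigma$ be the closed convex set of points whose coordinates are nonincreasing along $\sigma$. Put $q_\sigma=\lambda_\sigma/U(\sigma)$ and
$$V_\sigma(x)=\sum_ix_i\ln\frac{x_i}{\lambda_\sigma(i)}=\mathrm{KL}(x\,\|\,q_\sigma)-\ln U(\sigma),\qquad V=\min_\sigma V_\sigma.$$
The function $V$ is continuous, and $V=V_\sigma$ on $K_\sigma$ by rearrangement. The discrete counterparts are
$$\mu_\sigma(C)=\frac{W!}{\prod_iC_i!}\prod_i\lambda_\sigma(i)^{C_i},\qquad\mu=\max_\sigma\mu_\sigma.$$
Stirling's formula gives, uniformly in $C$,
$$\ln\mu_\sigma(C)=-WV_\sigma(C/W)+O(\ln W),\tag{2}$$
and likewise for $\mu$ and $V$.

Call $\sigma$ *stable* if $q_\sigma\in K_\sigma$, and in that case call $q_\sigma$ an *anchor*. Then $V(q_\sigma)=-\ln U(\sigma)$. An anchor is *optimal* if this value is $-\ln U^*$. Sorting by relevance gives an optimal anchor. Given $\rho>0$, let $B_a$ be the closed ball of radius $\rho$ around anchor $a$, and let $B$ be the union of these balls.

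**Lemma 1.** *(a) Fix $\theta\in(0,1)$ and $\rho>0$, and put $G=\mu^{-\theta}$. There is $\delta>0$ such that, for large $W$ and whenever $x_t\notin B$,*
$$\mathbb E[G(C_{t+1})\mid\text{past}]\le(1-\delta)\,G(C_t).$$

*(b) Let $\tau=\min\{t\ge1:x_t\in B\}$. From every start, $\mathbb E\tau=O(W)$. Given $\varepsilon>0$, for all sufficiently small $\rho$ and then all large $W$, every start in $B_a$ and every real $v$ satisfy*
$$\mathbb E\,\#\{0\le t<\tau:V(x_t)\ge v\}\le e^{\varepsilon W-W(v-V(a))_+}.$$

*Proof.* (a) Condition on $\sigma_t=\sigma$, and write $x=x_t$ and $q=q_\sigma$. The distance from $x$ to $q$ is bounded below: by $\rho$ if $\sigma$ is stable, and by $\mathrm{dist}(q,K_\sigma)>0$ otherwise. If writing $i$ over $j$ changes $C$ to $C'$, then
$$\frac{\mu(C)}{\mu(C')}\le\frac{\mu_\sigma(C)}{\mu_\sigma(C')}\le\frac{(C_i+1)\,q_j}{C_j\,q_i}.$$
Given that a click is recorded, the pair $(i,j)$ has probability $q_ix_j$ by (1). The conditional mean of $G(C')/G(C)$ is therefore at most
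$$\Bigl(\sum_iq_i^{1-\theta}(x_i+1/W)^\theta\Bigr)\Bigl(\sum_jx_j^{1-\theta}q_j^\theta\Bigr).$$
By Hölder's inequality the first factor is at most $(1+n/W)^\theta$. The second is at most one, with equality only at $x=q$, so by compactness it is bounded away from one. A click is recorded with probability at least $\lambda_{\min}$, and otherwise $G$ is unchanged. This proves (a).

(b) By Jensen's inequality, $\ln G$ has drift at most $-\delta$ outside $B$. Its range is $O(W)$, so $\mathbb E\tau=O(W)$. A single step multiplies $G$ by at most $O(W)$, so (a) also gives
$$\mathbb E\sum_{t<\tau}G(C_t)\le O(W)\,G(C_0).$$
Use the first bound when $v\le V(x_0)$, and the second together with (2) otherwise. The expected count is then at most $W^{O(1)}e^{-\theta W(v-V(x_0))_+}$. The count vanishes for $v>\max V$, so it suffices to take $\theta$ close to one and $\rho$ small. $\square$

We next need lower bounds on transition probabilities. Say that *$x$ leads to $y$ at cost $\kappa$* if for each $\varepsilon>0$ there are $\rho>0$ and an integer $A$ with the following property. For large $W$, any tie-breaking rule, and any count vectors with $\|C/W-x\|\le\rho$ and $\|C'/W-y\|\le\rho$, the process started at $C$ visits $C'$ within $AW$ steps with probability at least $e^{-W(\kappa+\varepsilon)}$. Costs add under concatenation.

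Short moves are cheap. Suppose $\|C-C'\|\le rW$, and put $d_j=(C_j-C'_j)_+$. By (1), the process overwrites the surplus entries with the missing ones, in $\sum_jd_j\le W$ steps, with probability at least
$$\prod_j\Bigl(\frac{\lambda_{\min}}{nW}\Bigr)^{d_j}d_j!\;\ge\;\prod_j\Bigl(\frac{\lambda_{\min}d_j}{enW}\Bigr)^{d_j}\;\ge\;e^{-W\omega(r)},\tag{3}$$
where $\omega(r)\to0$ as $r\to0$. Consequently the relation "leads to" is preserved under limits of $(x,y,\kappa)$.

A *downhill segment* goes from $x\in K_\sigma$ to $y=(1-s)x+sq_\sigma\in K_\sigma$, for some $\sigma$ and some $s\in[0,1]$. The function $V$ is nonincreasing along it, since $V_\sigma$ is convex with its minimum at $q_\sigma$.

**Lemma 2.** *For a downhill segment, $x$ leads to $y$ at cost $0$, and $y$ leads to $x$ at cost $V(x)-V(y)$.*

*Proof.* First suppose that $s<1$ and that neither $x$ nor $y$ has tied coordinates. Consider the frozen chain that always displays $\sigma$. By (1) it is reversible with respect to $\mu_\sigma$. Moreover, with $g=U(\sigma)/(nW)$, the process $(1-g)^{-t}(x_t-q_\sigma)$ is a martingale.

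Start this chain at some $C$ with $C/W=x+O(1/W)$, and run it for $\lfloor-\ln(1-s)/g\rfloor=O(W)$ steps. The martingale increments are $O(1/W)$. By Doob's inequality, with probability at least $1/2$ the path stays within $o(1)$ of the segment and ends within $o(1)$ of $y$. For some endpoint $C'$, the paths of this kind that end at $C'$ have probability at least $\frac12(W+1)^{-n}$. By reversibility, their reversals have this probability multiplied by
$$\mu_\sigma(C)/\mu_\sigma(C')=e^{-W(V(x)-V(y))+o(W)}.$$
Along all these paths, $\sigma$ is the only ranking that sorts the counts. They therefore have the same probabilities under Algorithm 1 as under the frozen chain. Adjusting the endpoints by (3) proves both claims.

If there are ties and $s<1$, choose $u\in K_\sigma$ without ties, and for $\xi>0$ put
$$x^\xi=\frac{x+\xi u}{1+\xi},\qquad y^\xi=\frac{y+(1-s)\xi u}{1+(1-s)\xi}.$$
These points have no ties, and they form a downhill segment with parameter $s/(1+(1-s)\xi)$. Let $\xi\to0$. The case $s=1$ follows by letting $s\uparrow1$. $\square$

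A *descent* is a chain of at most $\binom n2+1$ downhill segments that ends at an anchor. An *inversion* is a pair of items in which the strictly less relevant one is ranked higher.

**Lemma 3.** *Every $x\in K_\sigma$ has a descent to some $q_{\sigma'}$, where $\sigma'$ is stable, has no more inversions than $\sigma$, and satisfies $U(\sigma')\ge U(\sigma)$.*

*Proof.* Move from $x$ toward $q_\sigma$ as far as $K_\sigma$ allows. If we reach $q_\sigma$, we are done. Otherwise we stop at a point $y$ where the items $i,j$ in some positions $k,k+1$ satisfy $y_i=y_j$ and $q_\sigma(i)<q_\sigma(j)$. Since $p_k\ge p_{k+1}$, this forces $R_i<R_j$. Exchanging the two items removes one inversion, does not decrease $U$, and gives a ranking that still sorts $y$. Repeat from $y$. There are at most $\binom n2$ exchanges. $\square$

For a nonempty proper subset $S$ of the anchors, let $H(S)$ be the infimum of $\max V$ over continuous paths from an anchor in $S$ to an anchor in its complement $S^c$.

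**Lemma 4.** *There are $a\in S$ and $b\in S^c$ such that $a$ leads to $b$ at cost $H(S)-V(a)$.*

*Proof.* The set of points with a descent into $S$ is closed. Indeed, the number of segments is bounded, there are finitely many rankings, and the constraints on the endpoints are closed. The same holds for $S^c$. By Lemma 3 the two sets cover the simplex, and each anchor descends to itself.

By connectedness, every path from $S$ to $S^c$ therefore contains a point $z$ with descents to some $a\in S$ and some $b\in S^c$. Climb the first descent and follow the second. By Lemma 2, $a$ leads to $b$ at cost $V(z)-V(a)$. Now take paths whose maximum tends to $H(S)$, and pass to a subsequence on which $(a,b)$ is constant. $\square$

**Lemma 5.** *Every anchor $a$ is joined to an optimal anchor by a path on which $V\le V(a)+\beta$.*

*Proof.* Write $a=q_\sigma$ with $\sigma$ stable, and use induction on the number of inversions. If there are none, $a$ is optimal. Otherwise let $r_l$ be the relevance in position $l$, and let $k$ be the first index with $r_k<r_{k+1}$. Put $u=r_kp_k$ and $w=r_{k+1}p_{k+1}$. Stability gives $u\ge w$.

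Replace the entries $u$ and $w$ of $\lambda_\sigma$ by $\sqrt{uw}$ and normalize. The resulting point $z$ lies in $K_\sigma$, and substitution gives
$$V(z)=-\ln\bigl(U(\sigma)-(\sqrt u-\sqrt w)^2\bigr).$$
By the choice of $k$,
$$0\le\sqrt u-\sqrt w\le\sqrt{r_k}\,(\sqrt{p_k}-\sqrt{p_{k+1}}),\qquad U(\sigma)\ge r_k(p_1+\dots+p_{k+1}).$$
Hence $V(z)\le V(a)+\beta$. By convexity the same bound holds on the segment from $a$ to $z$.

The point $z$ is also sorted by the ranking obtained by exchanging positions $k$ and $k+1$. That ranking has one inversion fewer and no smaller utility. By Lemma 3, $z$ descends to the anchor $a'$ of a stable ranking with fewer inversions than $\sigma$, and $V(a')\le V(a)$. Apply the induction hypothesis to $a'$. $\square$

**Proof of the bound in Theorem 2.** Fix $\varepsilon>0$. Choose $\rho$ so small that the balls $B_a$ are disjoint, $V$ varies by at most $\varepsilon$ over distance $2\rho$, and Lemmas 1(b) and 4 apply with this $\varepsilon$ and $\rho$ for every $S$. Define
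$$T_a=\mathbb E\,\#\{t<T:x_t\in B_a\},\qquad h_a=T_a\,e^{WV(a)}.$$

*Step 1: balancing the crossings of a cut.* Fix $S$ and write $H=H(S)$. Call $t$ a *departure from $S$* if $x_t$ lies in a ball of $S$ and the next visit to $B$ is in a ball of $S^c$. Let $D_S$ be the expected number of departures before time $T$. Departures from $S$ and from $S^c$ alternate, so $D_S\le D_{S^c}+1$.

Consider the excursion that follows a departure from $S^c$. Interpolate it linearly and join its ends to their anchors. The resulting path reaches height $H$, so the excursion has $V(x_t)\ge H-\varepsilon$ at some time before it ends. Lemma 1(b) gives
$$D_{S^c}\le e^{2\varepsilon W-WH}\sum_{b\in S^c}h_b.$$

Now take $a\in S$ from Lemma 4. Each visit to $B_a$ at a time $t$ is followed by a departure from $S$ in $[t,t+AW)$ with conditional probability at least $e^{-W(H-V(a)+\varepsilon)}$. Each departure is counted for at most $AW$ visits. At most $AW$ visits before $T$ have intervals that extend to time $T$ or later. Therefore
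$$h_a\,e^{-WH-\varepsilon W}\le AW(D_S+1).$$
Combining the three inequalities gives, for large $W$,
$$\min_{a\in S}h_a\le e^{4\varepsilon W}\max\Bigl\{\max_{b\in S^c}h_b,\;e^{WH(S)}\Bigr\}.\tag{4}$$

*Step 2: comparing with an optimal anchor.* List the anchors as $a_1,a_2,\dots$ in decreasing order of $h$, and let $a_l$ be the first optimal one. For $j\ge l$ we have $h_{a_j}\le h_{a_l}\le T(U^*)^{-W}$.

For $j<l$, each set $S_m=\{a_1,\dots,a_m\}$ with $j\le m<l$ contains $a_j$ and no optimal anchor. Lemma 5 gives $H(S_m)\le V(a_j)+\beta$. Apply (4) to these sets in turn. There are at most $n!$ anchors, so every anchor $a$ satisfies
$$T_a\le e^{4n!\,\varepsilon W}\Bigl(T\,e^{-WV(a)}(U^*)^{-W}+e^{\beta W}\Bigr).\tag{5}$$

*Step 3: counting displays.* If $\sigma_t=\sigma$, then $V(x_t)=V_\sigma(x_t)\ge v$, where $v=-\ln U(\sigma)$. Split time at the visits to $B$. By Lemma 1(b) and (5), the expected number of displays of $\sigma$ is at most
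$$O(W)+\sum_aT_a\,e^{\varepsilon W-W(v-V(a))_+}\le O(W)+n!\,e^{(4n!+1)\varepsilon W}\bigl(T\,N(\sigma)^W+e^{\beta W}\bigr).$$
Since $\varepsilon$ was arbitrary, the bound follows. $\square$

## Appendix B. The Memory Threshold

We first construct relevances that come arbitrarily close to the barrier of Lemma 5. Let $k$ attain the maximum defining $\beta$, so that $p_k>p_{k+1}$. Let $F$ be the set of points whose $k$-th and $(k+1)$-st largest coordinates are equal.

**Lemma 6.** *For every $\beta'<\beta$ there are relevances such that*
$$\min_FV-\max_{\text{anchors }a}V(a)>\beta'.$$
*For these relevances there is an anchor $a^\circ\notin F$ such that every ranking with the same set of top $k$ items as $a^\circ$ is suboptimal.*

*Proof.* For small $\eta>0$, take $R_1=1$, $R_2=\dots=R_{k+1}=1-\eta$, and $R_i=\eta$ for $i>k+1$. Write $P=p_1+\dots+p_{k+1}$. Once $\eta p_1<(1-\eta)p_n$, every stable ranking puts items $1,\dots,k+1$ first. Every anchor then has $V(a)\le-\ln((1-\eta)P)$.

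Let $p'$ be $p$ with both $p_k$ and $p_{k+1}$ replaced by $\sqrt{p_kp_{k+1}}$. It is nonincreasing, and its first $k+1$ entries sum to $Pe^{-\beta}$. For $x\in F\cap K_\sigma$, replacing $p$ by $p'$ leaves $V_\sigma(x)$ unchanged. Nonnegativity of relative entropy gives
$$V(x)\ge-\ln\sum_iR_i\,p'_{\sigma(i)}\ge-\ln\bigl(Pe^{-\beta}+n\eta\bigr).$$
The difference between the two bounds tends to $\beta$ as $\eta\to0$.

Finally, consider the order $2,\dots,k+1,1,k+2,\dots,n$. For small $\eta$ we have $(1-\eta)p_k>p_{k+1}$, so this order is stable and its anchor $a^\circ$ lies outside $F$. Any ranking with item $1$ outside the top $k$ is strictly improved by exchanging it with the item in position $k$. $\square$

**Proof of sharpness in Theorem 2.** Take the relevances of Lemma 6. Choose $u_0>\max_aV(a)$, $u_1<\min_FV$ and $\theta\in(0,1)$ such that $\zeta=\theta(u_1-u_0)>\beta'$. Choose $\rho$ so that $\max_BV<u_0$, and set
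$$Y_t=G(C_t)\,e^{-\theta Wu_0}.$$
Let $W$ be large. If $x_t\in B$, then (2) gives $Y_t\le1$ and $Y_{t+1}\le1$. Together with Lemma 1(a), this shows that at every state
$$\mathbb E[Y_{t+1}\mid\text{past}]\le(1-\delta)Y_t+1.\tag{6}$$

Call a state a *near tie* if its $k$-th and $(k+1)$-st largest counts differ by at most $2$. The set of top $k$ items cannot change before a near tie occurs. A near tie lies within $O(1/W)$ of $F$, so (2) gives $Y_t\ge e^{\zeta W}$ there.

Start within $O(1/W)$ of $a^\circ$. By (6), $\mathbb EY_t\le1+1/\delta$ for all $t$. By Markov's inequality and a union bound, a near tie occurs in the first $e^{\beta'W}$ steps with probability $O(e^{(\beta'-\zeta)W})$, which tends to zero. If none occurs, all rankings in this period are suboptimal. $\square$

**Proof of Theorem 3.** (a) If all rankings are optimal there is nothing to prove. Otherwise let $M_W$ be the number of suboptimal rankings in phase $W$. Theorem 2 is uniform over initial buffers, so for every $\varepsilon>0$,
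$$\mathbb EM_W=O\bigl(e^{\varepsilon W}(L_W\nu^W+e^{\beta W})\bigr)=O\bigl(e^{(\alpha/\gamma+\varepsilon)W}\bigr).$$
Summing over $W\le\gamma\ln T+O(1)$ gives the bound $T^{\alpha+o(1)}$. Since $\alpha<1$, we also have $\sum_W\mathbb EM_W/L_W<\infty$, so $M_W/L_W\to0$ almost surely. The ratios $L_{W+1}/L_W$ are bounded, so the fraction among the first $T$ users tends to zero as well.

(b) Use the preceding construction with $\beta'=1/\gamma$, defining $Y_t$ with the current value of $W$. Inequality (6) holds within every late phase, with the same $\delta$. Appending a slot multiplies $Y$ by at most a constant $K\ge1$, because $\mu(C+e_i)\ge\lambda_{\min}\,\mu(C)$.

Fix a large $W_1$. Late phases have at least as many users as slots, so the whole buffer can be overwritten with any prescribed content. Hence, with positive probability, phase $W_1$ starts within $O(1/W_1)$ of $a^\circ$, where $Y\le1$. Condition on this event.

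If $\mathbb EY\le2K/\delta$ at the start of a phase $W\ge W_1$, then (6) bounds $\mathbb EY$ by $(2K+1)/\delta$ throughout that phase. At its end,
$$\mathbb EY\le(1-\delta)^{L_W}\frac{2K}{\delta}+\frac1\delta\le\frac2\delta.$$
The next phase therefore starts with $\mathbb EY\le2K/\delta$ again. So $\mathbb EY_t$ is bounded for all time, and the probability that a near tie ever occurs is at most
$$\frac{2K+1}{\delta}\sum_{W\ge W_1}(L_W+1)\,e^{-\zeta W}.$$
Since $\zeta>1/\gamma$, this is below $1/2$ for large $W_1$. On the complementary event the top $k$ items never change, and every later ranking is suboptimal. $\square$
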